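# Joint Mapping Strategies for Halo and Transpose on the PERCS Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

PERCS is a two-level network in which every two supernodes are joined by D-links. Good task mappings are known for the Halo pattern and for the Transpose pattern, but they are very different. We determine how well a single mapping can serve both, measured by the maximum D-link load under direct routing.

Consider a square periodic grid placed on $k$ supernodes with $S$ tasks each. We find all achievable pairs of loads, up to constant factors, for all $k$ and $S$ and in every fixed dimension. In two dimensions with $S\ge k^2$, the answer is as follows.

- Slowdowns $A\ge1$ for Halo and $B\ge1$ for Transpose can be achieved together exactly when $A^3B\ge\sqrt k$, up to constant factors. The best compromise loses $\Theta(k^{1/8})$.
- For large $k$ there is a sharp threshold at $B=2$. The least Halo slowdown is $\Theta(k^{1/2})$ for fixed $1<B<2$, and $\Theta(k^{1/6})$ for fixed $B>2$.
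- With optimal mappings, indirect routing gains at most a constant factor on either pattern alone, but gains $\Theta(k^{1/8})$ on the worst mixture of the two.

## 1 Introduction

In the PERCS system [1], processors are grouped into supernodes, and the supernodes form a clique. The Dragonfly topology [9] has the same structure at its top level. Any one pair of supernodes owns only a small share of the total bandwidth. A good mapping of tasks to processors must therefore keep the traffic between supernodes small and also spread it over many pairs.

Bhatele et al. [2] evaluated mappings that cut a job into blocks. Chakaravarthy et al. [3] began a theoretical study based on two patterns on a grid of tasks. In *Halo*, a task exchanges data with its grid neighbors. In *Transpose*, it exchanges data with its whole row and column. For Halo they assigned square blocks to supernodes by an arithmetic coloring. For Transpose they assigned whole rows or columns, and their experiments showed that supernode blocking does badly on this pattern.

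Later work analyzed nearest-neighbor exchanges on Dragonfly [13], compared placement and routing policies over several patterns [8], and reduced the total traffic of stencils [7].

A program may use both patterns on the same grid, for instance by alternating a stencil step with a spectral step. Unless it migrates its tasks, it has to use one mapping for both. *Can one mapping be good for both Halo and Transpose?* We know of no earlier work that bounds what is possible here.

**Our contributions.** We show that in general the answer is no, and we determine the loss. Let there be $k$ supernodes with $S$ tasks each. The *slowdown* of a mapping on a pattern is its maximum D-link load divided by the least possible such load for that pattern. In two dimensions, our results are the following.

- **The trade-off (Theorems 4.3 and 4.4).** Apart from the lower bound for each pattern alone, there is exactly one constraint on the two loads, up to constant factors. It bounds from below the cube of the Halo load times the Transpose load. The matching construction fills every supernode exactly and loses no logarithmic factor.
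- **The best compromise (Corollary 4.9).** The least possible value of the larger slowdown is
$$\Theta\big(1+\min\{k,\;S^3/k^5\}^{1/8}\big).$$
As $k\to\infty$, one mapping can therefore be within a constant factor of both optima exactly when $S=O(k^{5/3})$. For $S\ge k^2$ the loss is $\Theta(k^{1/8})$. In that range, row-wise mapping has Halo slowdown $\Omega(k^{3/2})$, and one square block per supernode has Halo slowdown $\Omega(k)$.
- **A threshold at factor two (Theorem 4.10).** Let $k$ be large and $S\ge k^2$. Allowing a Transpose slowdown slightly above two, in place of slightly below two, reduces the least Halo slowdown from $\Theta(k^{1/2})$ to $\Theta(k^{1/6})$.
- **Direct versus indirect routing (Theorem 5.1).** For $S\ge k^2$, the largest advantage of indirect routing on a mixture of the two patterns is $\Theta(k^{1/8})$.

All results except the threshold are proved in every fixed dimension, with the corresponding exponents.

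The scope of the study is as follows: (i) there is one job, on a periodic grid with equal sides, and it fills the system; (ii) we measure only the load on the D-links; and (iii) $S$ is a parameter and the bounds are asymptotic. We claim no numerical improvement for the actual machine, which has $S=128$.

Several ingredients come from earlier work. Arrays in which all pairs of symbols share equally many rows and columns are the *balanced grids* of McSorley et al. [11], and a relaxed version is studied in [6]. Our colorings satisfy a one-sided form of this condition. They use the familiar fact that graphs of low-degree polynomials have small intersections (see, for example, [12]), and Denniston's maximal arcs [4]. The perfect colorings of [3] are closely related to *harmonious colorings* [5], and our greedy step adapts a standard argument for these [10]. Our treatment of block boundaries is modeled on the random intermediate destinations of Valiant and Brebner [14].

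## 2 PERCS Architecture

We need only the top level of the model in [3]. There are $k\ge2$ supernodes, a number denoted $n_s$ in [3]. Each supernode has $S$ processors, and each processor runs one task. Every two supernodes are joined by $n_d$ bidirectional D-links.

Communication inside a supernode uses no D-link. The D-link loads thus depend only on which supernode holds each task.

## 3 Problem Statement

Fix a dimension $d\ge2$. The tasks are the points of $\mathbb Z_N^d$, where $N\ge3$ and $N^d=kS$. A *mapping* $\pi$ partitions them into *classes* $V_1,\dots,V_k$ of size $S$, one for each supernode. We write $\pi(x)=a$ for $x\in V_a$.

A *line* in direction $i$ is obtained by fixing all coordinates except the $i$th. Two distinct tasks are *collinear* if they lie on a common line. They are *adjacent*, and form an *edge*, if they differ by $\pm1$ in one coordinate and agree in the others. An edge is *cut* if its ends lie in different classes.

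For sets $X,Y$ of tasks, let $e(X,Y)$ and $p(X,Y)$ count the pairs in $X\times Y$ that are adjacent and collinear, respectively. Both functions are symmetric, and $e\le p$.

**Throughput Analysis:** In Halo, a task sends $1/(2d)$ units to each adjacent task. In Transpose, it sends $1/(dN)$ units to each collinear task. For $d=2$ these are the patterns of [3]. Define
$$H(\pi)=\max_{a\ne c}e(V_a,V_c),\qquad T(\pi)=\max_{a\ne c}p(V_a,V_c).$$
The largest amount of data sent from one supernode to another is $H(\pi)/(2d)$ for Halo and $T(\pi)/(dN)$ for Transpose.

Let $H^*$ and $T^*$ be the minima of $H$ and $T$ over all mappings. We also put
$$\lambda=\frac{SN}{k}=\frac{N^{d+1}}{k^2},\qquad H_0=1+\frac{S^{1-1/d}}{k},\qquad T_0=1+\lambda .$$
Implicit constants depend only on $d$ unless stated otherwise.

**Joint Mapping Problem:** Determine the pairs $(\hat H,\hat T)$ for which some mapping satisfies both $H(\pi)\le\hat H$ and $T(\pi)\le\hat T$.

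## 4 Direct Routing

After recalling the routing scheme, we prove the lower bounds and then give mappings that attain them.

### 4.1 Routing Scheme

Data from one supernode to another is divided equally among the $n_d$ D-links that join them. The maximum D-link load is therefore $H(\pi)/(2dn_d)$ for Halo and $T(\pi)/(dNn_d)$ for Transpose. Throughput is inversely proportional to load, and the two slowdowns are $H(\pi)/H^*$ and $T(\pi)/T^*$.

### 4.2 Principles

The conflict between the patterns has a simple source. If few edges are cut, most tasks lie in large cubes that are almost entirely within one class. Two such cubes from different classes must face each other along some direction. All the Transpose traffic between them then falls on one pair of supernodes.

The first lemma is a standard canonical-path estimate.

**Lemma 4.1.** *Choose a task $x$, a direction $i$, and a task $y$ on the line through $x$ in direction $i$, each uniformly. Then $\Pr[\pi(x)\ne\pi(y)]\ge(1-1/k)/d$. Consequently,*
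$$\sum_{a\ne c}p(V_a,V_c)\ge k(k-1)\lambda. \tag{1}$$

*Proof.* Two independent uniform tasks lie in different classes with probability $1-1/k$. Move from the first to the second by replacing one coordinate at a time. The $i$th step has the distribution of $(x,y)$ given direction $i$. A union bound proves the first claim. There are $dN^{d+1}$ triples $(x,i,y)$, which gives (1). $\square$

**Lemma 4.2.** *Suppose that $\pi$ cuts $\rho N^d$ edges, and let $s=\lceil 1/(8d\rho)\rceil$. Then $T(\pi)\ge s^{d+1}/2$ and $S\ge 3s^d/4$.*

*Proof.* Let $\rho_iN^d$ edges be cut in direction $i$. Take $1\le \ell\le N$, and choose a task $x$ and a vector $u\in\{0,\dots,\ell-1\}^d$ uniformly and independently. Walking from $x$ to $x+u$ in unit steps gives
$$\Pr[\pi(x)\ne\pi(x+u)]\le\sum_i \mathbb E[u_i]\,\rho_i=(\ell-1)\rho/2. \tag{2}$$
For $\ell=N$ the left side is at least $1/2$. Hence $\rho>1/N$ and $s\le N$.

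Call $x$ *good* if $\pi(x+u)=\pi(x)$ for at least three quarters of the vectors $u\in\{0,\dots,s-1\}^d$. By (2) and Markov's inequality, the fraction of tasks that are not good is at most $2(s-1)\rho<1/(4d)$.

In Lemma 4.1 both $x$ and $y$ are uniform, and their classes differ with probability at least $1/(2d)$. So there are good tasks $x\in V_a$ and $y\in V_c$, with $a\ne c$, on a line in some direction $i$. Since $x$ is good, $S\ge3s^d/4$.

Now choose uniformly one of the $s^{d+1}$ pairs of vectors $u,u'\in\{0,\dots,s-1\}^d$ that agree outside coordinate $i$. Each of $u,u'$ is uniform. Hence at least half of the pairs satisfy $x+u\in V_a$ and $y+u'\in V_c$. They give distinct collinear pairs in $V_a\times V_c$. $\square$

**Theorem 4.3.** *Every mapping satisfies $H(\pi)=\Omega(H_0)$, $T(\pi)\ge\max\{1,\lambda\}$, and*
$$H(\pi)^{d+1}\,T(\pi)\ \ge\ \frac12\left(\frac{S}{4dk}\right)^{d+1}. \tag{3}$$

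*Proof.* The grid is connected, so $T(\pi)\ge H(\pi)\ge1$. Inequality (1) gives $T(\pi)\ge\lambda$. The bound $S\ge 3s^d/4$ gives $\rho=\Omega(S^{-1/d})$, that is,
$$\sum_{a\ne c}e(V_a,V_c)=\Omega(kS^{1-1/d}). \tag{4}$$
Thus $H(\pi)=\Omega(H_0)$. Finally, $\rho kS\le k^2H(\pi)/2$, so $s\ge S/(4dkH(\pi))$. Lemma 4.2 now gives (3). $\square$

### 4.3 Mapping Strategies for Both Patterns

Our main theorem says that these three constraints are the only ones.

**Theorem 4.4.** *Suppose that $\hat H\ge H_0$, $\hat T\ge T_0$ and $\hat H^{d+1}\hat T\ge(S/k)^{d+1}$. Then some mapping has $H(\pi)=O(\hat H)$ and $T(\pi)=O(\hat T)$.*

The construction has three steps. We first color a coarse grid so that any two colors share few lines. We then expand its points into blocks and divide the tasks equally among the supernodes, which controls Transpose. Finally we reassign the tasks on the block boundaries, which spreads the Halo traffic.

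#### Polynomial Coloring Scheme

Write $[M]=\{0,\dots,M-1\}$. Lines in $[M]^d$ are defined as for tasks. A *$(K,g,\mu)$-coloring* of $[M]^d$ uses each of $K$ colors equally often and has two properties.

- **(C1)** For any two different colors, at most $\mu$ collinear pairs consist of a point of the first color and a point of the second.
- **(C2)** The points of each color are partitioned into *clusters*. Each cluster is a product of $d$ sets of size $g$, and no line meets two clusters of the same color.

Here we need only $g=1$, in which case (C2) says that no color repeats on a line. Larger clusters are used in Section 4.4.

**Lemma 4.5.** *For every real $y\ge1$ there is an integer $M\le y$ with $M=\Omega(y)$ such that $[M]^d$ has a $(K,1,d)$-coloring with $K=\Theta(M^{(d+1)/2})$.*

In two dimensions, rows and columns are named by points of a finite plane, and a cell is colored by a parabola through its two points. Two parabolas meet at most twice. The full proof is in Appendix A.

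#### Blocking

Take a $(K,g,\mu)$-coloring of $[M]^d$ with $M\le N$, and put $b=N/M$. Divide $\{0,\dots,N-1\}$ into $M$ intervals of length $\lfloor b\rfloor$ or $\lceil b\rceil$. Their products are the *blocks*. Blocks correspond to points of $[M]^d$, so each task inherits a color and a cluster.

List the tasks color by color, with the colors in any order. Within a color go cluster by cluster, within a cluster go block by block, and within a block use lexicographic order. Cut the list into $k$ segments of length $S$. We call the result the *blocked mapping* $\pi_0$.

Each color has at least $M^d\lfloor b\rfloor^d/K$ tasks. So the number of colors that a class meets is at most
$$R=\frac Kk\left(\frac{b}{\lfloor b\rfloor}\right)^d+2 .$$

**Lemma 4.6.** *The blocked mapping satisfies $T(\pi_0)\le T_1$, where $T_1=(R^2\mu+dg^{d+1})\lceil b\rceil^{d+1}$.*

*Proof.* Fix two classes. Collinear tasks of different colors lie in collinear blocks. By (C1), at most $R^2\mu$ such pairs of blocks are involved, and each contains at most $\lceil b\rceil^{d+1}$ collinear pairs of tasks.

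By (C2), collinear tasks of the same color lie in one cluster. Classes and clusters are intervals of the list, so at most one cluster meets both classes. It contains at most $d(g\lceil b\rceil)^{d+1}$ collinear pairs. $\square$

#### Walls

The blocked mapping is still poor for Halo, because an entire face of a block may send its data to one supernode. We therefore distribute a thin layer of boundary tasks over all the supernodes. These tasks play the part that intermediate supernodes play in indirect routing.

Let $\pi_0$ be any mapping, with classes $V_a$, and let $b,\omega\ge1$. A set $W$ of tasks is a *$(b,\omega)$-wall* if it contains both ends of every cut edge and, with $U_a=V_a\setminus W$, the following hold for all $a$.

- **(W1)** $|W|=\Omega(kS/b)$ and $|W\cap V_a|=O(S/b)$.
- **(W2)** $p(U_a,W)=O(SN/b)$.
- **(W3)** Each task of $W$ is collinear with at most $\omega$ tasks of $U_a$.

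**Lemma 4.7.** *If $b^d=O(S)$, the blocked mapping has a $(b,\,dRg\lceil b\rceil)$-wall.*

**Lemma 4.8.** *If some mapping has a $(b,\omega)$-wall, then there is a mapping $\pi$ with $H(\pi)=O(1+S/(bk))$ and*
$$T(\pi)\le\max_{a\ne c}p(U_a,U_c)+O\big(\lambda/b+(\omega+N/k+\log N)\log N\big).$$

In both lemmas, the constants in the conclusion depend only on $d$ and the constants in the hypothesis. The proofs are in Appendix B.

Suppose that $\mu\ge g^2$ and $b^d=O(S)$. Then $Rg\lceil b\rceil\le\sqrt{T_1}$. Also, $N/k\le\sqrt\lambda$ always holds. Lemmas 4.6–4.8 therefore give a mapping with
$$H(\pi)=O\Big(1+\frac S{bk}\Big),\qquad T(\pi)\le T_1+O\Big(\frac\lambda b+\big(\sqrt{T_1}+\sqrt\lambda+\log N\big)\log N\Big). \tag{5}$$

#### Proof of Theorem 4.4

If $\lambda<\log^2N$, Appendix C gives a mapping with $H=O(1)$ and $T=O(T_0)$, which suffices. So assume $\lambda\ge\log^2N$.

Put $x=\max\{1,S/(k\hat H)\}$. The hypotheses give $x^d\le S$ and $x^{d+1}\le\hat T$. Apply Lemma 4.5 with $y=N/x$, so that $b=\Theta(x)$. Since $R=O(1+K/k)$ and $K^2=O(M^{d+1})$,
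$$T_1=O\big(b^{d+1}+(Mb)^{d+1}/k^2\big)=O(x^{d+1}+\lambda)=O(\hat T).$$
As $\hat T\ge\lambda\ge\log^2N$, the mapping in (5) has $T(\pi)=O(\hat T)$. It also has $H(\pi)=O(1+S/(xk))=O(\hat H)$. $\square$

Define the *price of a common mapping* to be
$$\alpha=\min_\pi\max\{H(\pi)/H^*,\;T(\pi)/T^*\}.$$

**Corollary 4.9.**

*(a) For $d=2$, we have $\alpha=\Theta\big(1+\min\{k,S^3/k^5\}^{1/8}\big)$.*

*(b) Let $d\ge2$ and $S^{1-1/d}\ge k$. The Halo and Transpose slowdowns $A,B$ of every mapping satisfy $A^{d+1}B=\Omega(k^{1-1/d})$. Conversely, if $A,B\ge1$ and $A^{d+1}B\ge k^{1-1/d}$, some mapping has slowdowns $O(A)$ and $O(B)$. In particular, $\alpha=\Theta\big(k^{(d-1)/(d(d+2))}\big)$.*

*Proof.* Theorem 4.3, together with Theorem 4.4 with one of the two targets taken very large, gives $H^*=\Theta(H_0)$ and $T^*=\Theta(T_0)$. The two theorems then say that, up to constants, the achievable slowdowns $A,B\ge1$ are those with
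$$A^{d+1}B\ge\Gamma,\qquad\text{where }\ \Gamma=\frac{(S/k)^{d+1}}{H_0^{d+1}T_0}.$$
Hence $\alpha=\Theta(1+\Gamma^{1/(d+2)})$. Note that $\lambda=S^{1+1/d}/k^{1-1/d}$.

In case (b) we have $H_0=\Theta(S^{1-1/d}/k)$ and $T_0=\Theta(\lambda)$, so $\Gamma=\Theta(k^{1-1/d})$.

In case (a), if $S\le k$ then both $\Gamma$ and $S^3/k^5$ are at most $1$. If $S\ge k$, then $\lambda\ge1$, and
$$\Gamma=\Theta\big(\min\{S^{3/2},(S/k)^3\}/\lambda\big)=\Theta\big(\min\{k,S^3/k^5\}^{1/2}\big).\qquad\square$$

### 4.4 Mapping Strategies near the Transpose Optimum

Let $d=2$. When $k$ divides $N$, the row-wise mapping of [3] has $T=\lambda$, which is optimal by Theorem 4.3. We now ask how good Halo can be when Transpose must stay within a prescribed factor of $\lambda$.

**Theorem 4.10.** *Let $d=2$, and fix $B>1$ with $B\ne2$. For all sufficiently large $k$ and all $S\ge k^{5/3}$,*
$$\min\{H(\pi):T(\pi)\le B\lambda\}=\begin{cases}\Theta(N/k)&\text{if }B<2,\\ \Theta(N/k^{4/3})&\text{if }B>2.\end{cases}$$
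*The constants and the lower bound on $k$ depend on $B$.*

In particular, $T^*=(1+o(1))\lambda$ in this range. If $S\ge k^2$, then $H^*=\Theta(N/k^{3/2})$, so the two cases are Halo slowdowns of order $k^{1/2}$ and $k^{1/6}$.

To get arbitrarily close to $B=2$, we need a coloring in which no pair of colors is much worse than the average pair. The next lemma provides one. It is proved in Appendix A using maximal arcs.

**Lemma 4.11.** *Let $2\le r<q$ be powers of two. Put $g=r-1$ and $M=gq^2/2$. Then $[M]^2$ has a $(q^3/2,\;g,\;rg^2)$-coloring.*

*Proof of Theorem 4.10.* The assumption on $S$ says that $N\ge k^{4/3}$, and so $\lambda\ge N^{3/2}$. All $o(1)$ terms below tend to zero as $k\to\infty$, uniformly in such $N$.

*Lower bound for $B>2$.* Substitute $T(\pi)\le BN^3/k^2$ and $S=N^2/k$ in (3).

*Upper bound for $B>2$.* Fix a power of two $r$ so large that
$$B':=\frac{2r}{r-1}\Big(\big(1+\tfrac2r\big)^2+\tfrac2{r^2}\Big)<B.$$
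Let $q$ be the least power of two with $K=q^3/2\ge rk$. For large $k$ we have $q>r$, so Lemma 4.11 applies. Put $\kappa=K/k$, so that $r\le\kappa<8r$.

Here $b=\Theta(N/k^{2/3})$. Thus $b\to\infty$, $b^2=O(S)$, and $R\le\kappa(1+2/r+o(1))$. The parameters of the coloring satisfy
$$\kappa^2\mu b^3=\frac{\mu K^2}{M^3}\,\lambda=\frac{2r}{r-1}\,\lambda,\qquad 2g^3\le2\mu\le\frac{2\kappa^2\mu}{r^2}.$$
Hence $T_1\le(B'+o(1))\lambda$. The error term in (5) is $o(\lambda)$, so $T(\pi)\le B\lambda$ for large $k$. Moreover, $H(\pi)=O(1+S/(bk))=O(N/k^{4/3})$.

*Lower bound for $B<2$.* Let $\delta N$ be the largest number of tasks that one class has on one line. Every task is collinear with at least $2(1-\delta)N$ tasks of other classes. So $k^2T(\pi)\ge2(1-\delta)N^3$, which gives $\delta\ge1-B/2$.

By symmetry, suppose that $V_a$ has $\delta N$ tasks in one row. It then meets at least $\delta N$ columns, and it contains at most $S/N=N/k$ columns entirely. Every other column that it meets has an edge leaving $V_a$. Therefore $kH(\pi)\ge(1-B/2-1/k)N$, as required.

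*Upper bound for $1<B<2$.* List the tasks row by row, and cut the list into $k$ classes of size $S\ge N$. Let $W$ be the union of the rows that contain an end of a cut edge.

Regard the list as cyclic. Adjacent tasks are at most $N$ positions apart, so every task of $W$ is within $2N$ positions of a class boundary. Thus $|W\cap V_a|\le4N$. The first task of each class is joined by a cut edge to the task in the preceding row and the same column. These first tasks lie in distinct rows. Hence $W$ consists of between $k$ and $4k$ rows.

Each $U_a$ is a union of at most $N/k$ whole rows. It follows that $p(U_a,W)\le4kS$, that $W$ is an $(N/k,N/k)$-wall, and that $p(U_a,U_c)\le N(N/k)^2=\lambda$ for $a\ne c$. Lemma 4.8 now gives $H(\pi)=O(N/k)$ and $T(\pi)\le(1+o(1))\lambda$. $\square$

*Remark:* We have not determined the behavior at $B=2$ exactly, or the corresponding thresholds for $d\ge3$.

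## 5 Mapping Strategies for Indirect Routing

Chakaravarthy et al. [3] compared the two routing schemes on each pattern separately. We compare them on jobs that contain both patterns, and allow each scheme its own best mapping.

### 5.1 Routing Scheme

Data between two different supernodes is divided equally among all $k$ choices of intermediate supernode. As in [3], the source and the destination count among these choices.

Let $f(a,c)=f(c,a)$ be the amount sent from $a$ to $c$, and put $F(a)=\sum_{c\ne a}f(a,c)$. A D-link from $a$ to $c$ serves as a first hop for data leaving $a$ and as a second hop for data entering $c$. Its load is
$$\frac{F(a)+F(c)}{kn_d}.$$

### 5.2 Mapping Strategies for Mixed Jobs

For $0\le\sigma\le1$, consider the job in which each task sends $\sigma$ times its Halo data and $1-\sigma$ times its Transpose data. Then
$$f(a,c)=w_H\,e(V_a,V_c)+w_T\,p(V_a,V_c),\qquad w_H=\frac\sigma{2d},\quad w_T=\frac{1-\sigma}{dN}.$$
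Let $L_{\rm dir}(\sigma)$ and $L_{\rm ind}(\sigma)$ be the least maximum D-link loads, over all mappings, under the two schemes.

**Theorem 5.1.** *Suppose that $S^{1-1/d}\ge k$. Then $L_{\rm dir}(\sigma)=\Theta(L_{\rm ind}(\sigma))$ for $\sigma\in\{0,1\}$, whereas*
$$\max_{0\le\sigma\le1}\frac{L_{\rm dir}(\sigma)}{L_{\rm ind}(\sigma)}=\Theta\big(k^{(d-1)/(d(d+2))}\big).$$

*Proof.* Here $H_0=\Theta(S^{1-1/d}/k)$ and $T_0=\Theta(\lambda)$. Put $E=w_HH_0+w_TT_0$.

By (1) and (4), the average of $F(a)$ is $\Omega(kE)$ for every mapping. A mapping with $H(\pi)=O(H_0)$ has
$$F(a)\le w_HkH(\pi)+w_T\,dSN=O(kE)$$
for all $a$. Thus $n_dL_{\rm ind}(\sigma)=\Theta(E)$, and one mapping achieves this for all $\sigma$.

Under direct routing, $n_d$ times the maximum load of $\pi$ lies between $\max\{w_HH(\pi),w_TT(\pi)\}$ and twice this quantity. For $\sigma\in\{0,1\}$, its minimum over $\pi$ is $\Theta(E)$. For every $\sigma$, the minimum is $O(\alpha E)$. For the value of $\sigma$ with $w_HH_0=w_TT_0$, the minimum is $\Omega(\alpha E)$. Corollary 4.9(b) completes the proof. $\square$

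## Appendix A. Colorings: Proofs of Lemmas 4.5 and 4.11

### Polynomials (Proof of Lemma 4.5)

Let $q\ge d$ be a prime power, and put $m=\lfloor q/d\rfloor$ and $M=mq$. Choose distinct elements $x_{i,j}\in\mathbb F_q$ for $1\le i\le d$ and $j\in\mathbb Z_m$. Choose also an injection $\eta:\mathbb Z_m\to\mathbb F_q$. Identify $[M]$ with $\mathbb Z_m\times\mathbb F_q$.

The color of the point $((j_1,y_1),\dots,(j_d,y_d))$ is the unique polynomial $\varphi(t)$ of degree at most $d$ such that

- the coefficient of $t^d$ is $\eta(j_1+\dots+j_d)$, and
- $\varphi(x_{i,j_i})=y_i$ for every $i$.

There are $K=mq^d$ colors. A point of color $\varphi$ is obtained by choosing $j_1,\dots,j_d$ with the prescribed sum, after which the $y_i$ are determined. So each color occurs $m^{d-1}$ times. Any $d-1$ coordinates of such a point determine the remaining one, which gives (C2) with $g=1$.

Suppose that a line in direction $i$ contains two different colors $\varphi$ and $\psi$. Its fixed coordinates give $d-1$ roots $x_{l,j_l}$, $l\ne i$, of $\varphi-\psi$. Given $\varphi$, this set of roots determines the line, including its direction. Since $\varphi-\psi$ has at most $d$ roots, there are at most $d$ such lines. Each contributes one collinear pair, so (C1) holds with $\mu=d$.

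We have $K^2=M^{d+1}(q/m)^{d-1}$ and $d\le q/m\le2d$. Hence $K=\Theta(M^{(d+1)/2})$. Doubling $q$ multiplies $M$ by at most six, so we may take the largest power of two $q\ge d$ for which $M\le y$. If there is none, then $y=O(1)$, and we take $M=K=1$. $\square$

*Illustration:* Let $d=2$, $q=5$ and $m=2$. For $j\in\{0,1\}$, take $x_{1,j}=j$, $x_{2,j}=2+j$ and $\eta(j)=j$. The color $t^2+t+2$ has values $2,4,3,4$ at $t=0,1,2,3$. It occupies the two points $((0,2),(1,4))$ and $((1,4),(0,3))$ of the $10\times10$ grid.

### Maximal Arcs (Proof of Lemma 4.11)

We use Denniston's theorem [4]: *if $2\le r<q$ are powers of two, the projective plane $PG(2,q)$ contains a nonempty set $\mathcal A$ that meets every projective line in $0$ or $r$ points.*

Represent each projective point by a fixed vector in $\mathbb F_q^3$, and choose $P_0\in\mathcal A$. Each of the $q+1$ projective lines through $P_0$ contains exactly $g$ other points of $\mathcal A$. From $q$ of these lines we obtain disjoint sets $X_j$ and $X'_j$ of size $g$, indexed by $j\in\mathbb Z_{q/2}$. Fix an injection $\eta:\mathbb Z_{q/2}\to\mathbb F_q$.

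Index the rows by $(\bigcup_jX_j)\times\mathbb F_q$ and the columns by $(\bigcup_jX'_j)\times\mathbb F_q$. Consider row $(P,y)$ and column $(P',y')$, with $P\in X_j$ and $P'\in X'_{j'}$. The vectors $P_0,P,P'$ form a basis. We color this cell by the linear form $\varphi$ with
$$\varphi(P_0)=\eta(j+j'),\qquad\varphi(P)=y,\qquad\varphi(P')=y'.$$

There are $q^3/2$ colors. If $\varphi(P_0)=\eta(s)$, the cells of color $\varphi$ form the $q/2$ clusters
$$\{(P,\varphi(P)):P\in X_j\}\times\{(P',\varphi(P')):P'\in X'_{s-j}\},\qquad j\in\mathbb Z_{q/2}.$$
These clusters use disjoint sets of rows and disjoint sets of columns. So all colors occur equally often, and (C2) holds.

Let $\varphi\ne\psi$. The rows and columns that contain both colors correspond to distinct points of $\mathcal A$ at which $\varphi-\psi$ vanishes. Those points lie on one projective line, so there are at most $r$ of them. Each such row or column contributes $g^2$ pairs. This proves (C1) with $\mu=rg^2$. $\square$

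## Appendix B. Walls: Proofs of Lemmas 4.7 and 4.8

### Finding a Wall (Proof of Lemma 4.7)

A *piece* is a nonempty intersection of a class with a block. Each block is an interval of the list of length $\Theta(b^d)=O(S)$. So a block has $O(1)$ pieces, and a class meets $O(S/b^d)$ blocks.

A piece is a lexicographic interval of its block. It therefore meets each line in a run of consecutive tasks, if at all. Let $W$ consist of the first and last tasks of all these runs.

A task outside $W$ has all its neighbors in its own piece. Hence $W$ contains both ends of every cut edge. Each block is met by $\Theta(b^{d-1})$ lines in each direction, so it contains $\Theta(b^{d-1})$ tasks of $W$. This gives (W1).

Fix a block. The tasks collinear with some task in it lie in at most $dM$ blocks. Each of them is collinear with at most $d\lceil b\rceil$ tasks of the fixed block. Summing over the blocks that meet $V_a$ gives
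$$p(U_a,W)=O\big((S/b^d)\cdot M\cdot b^{d-1}\cdot b\big)=O(SN/b),$$
which is (W2).

By (C2), a line contains at most $g\lceil b\rceil$ tasks of any one color. It therefore contains at most $Rg\lceil b\rceil$ tasks of any one class. This gives (W3). $\square$

### Distributing a Wall (Proof of Lemma 4.8)

Put $w=\max_a|W\cap V_a|$ and $\bar w=|W|/k$. By (W1), we have $\bar w\le w=O(\bar w)$ and $w=O(S/b)$. We first partition $W$ into auxiliary sets $A_1,\dots,A_k$ by a random greedy process. Afterwards we restore the class sizes.

**The process.** Start with every $A_c$ empty. Call the sets $U_a$ and $A_c$ *groups*, and put $\theta=\lceil64d^2w/k\rceil$. Take the tasks $v\in W$ in a fixed order. An index $c$ is *forbidden* for $v$ if

- $|A_c|\ge4w$, or
- $v$ has a neighbor in a group $X$ with $e(X,A_c)\ge\theta$, where $X=A_c$ is allowed.

Add $v$ to $A_c$, where $c$ is chosen uniformly among the indices that are not forbidden.

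The first rule forbids at most $|W|/(4w)\le k/4$ indices. For the second rule, note that every group $X$ satisfies $\sum_ce(X,A_c)\le8dw$. For an auxiliary set this holds because its size is at most $4w$. For $U_a$ it holds because all its neighbors in $W$ lie in $W\cap V_a$. So the second rule forbids at most $2d\cdot8dw/\theta\le k/4$ indices.

The process therefore always continues. At every step, each index is chosen with conditional probability at most $2/k$.

**Halo traffic.** By the second rule and the symmetry of $e$, a count $e(X,A_c)$ increases only while it is below $\theta$. One step increases it by at most $4d$. Hence at the end
$$e(X,A_c)=O\big(1+S/(bk)\big)\quad\text{for every group }X\text{ and every }c. \tag{6}$$
Also $e(U_a,U_c)=0$ for $a\ne c$.

**Transpose traffic.** We use the following Chernoff bound. Suppose that each $v\in W$ has a weight $z_v\in[0,z]$ that is determined before $v$ is placed, and that $\sum_vz_v\le Z$ always. Fix $c$, and put $Y=\sum_{v\in A_c}z_v$. Then
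$$\Pr[\,Y>3Z/k+zL\,]\le2^{-L}. \tag{7}$$
To see this, recall that $2^s\le1+s$ on $[0,1]$. Placing $v$ therefore multiplies $2^{Y/z}$ by a factor whose conditional expectation is at most $\exp(2z_v/(kz))$. Dividing by these bounds at each step gives a supermartingale. Thus $\mathbb E\,2^{Y/z}\le\exp(2Z/(kz))\le2^{3Z/(kz)}$, and Markov's inequality gives (7).

Take $L=\log_2((d+3)N^{2d})$ and $\omega'=3N/k+L$. We apply (7), for every $c$, to three families of weights.

1. For each line, let $z_v$ be $1$ if $v$ is on the line and $0$ otherwise. Here $z=1$ and $Z=N$. The resulting bound says that $A_c$ has at most $\omega'$ tasks on the line.
2. For each $a$, let $z_v=p(U_a,\{v\})$. By (W2) and (W3), the resulting bound is $p(U_a,A_c)=O(\lambda/b+\omega L)$.
3. For each $c'$, let $z_v$ be the number of tasks already in $A_{c'}$ that are collinear with $v$, truncated at $z=d\omega'$. Since $|A_{c'}|\le4w$, we may take $Z=4wdN$. Writing $Y_{c,c'}$ for the sum, the resulting bound is $Y_{c,c'}=O(\lambda/b+\omega'L)$.

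There are at most $dN^{d-1}k+2k^2<2^L$ applications. So some outcome satisfies all the bounds, and we fix such an outcome. By the first family, no weight in the third family was truncated. Hence $p(A_c,A_{c'})=Y_{c,c'}+Y_{c',c}$, including when $c=c'$. We conclude that
$$p(X,A_c)=O\big(\lambda/b+(\omega+N/k+\log N)\log N\big)\quad\text{for every group }X\text{ and every }c. \tag{8}$$

**Exact class sizes.** Order the auxiliary sets so that, for every $j$, the total size of the first $j$ is within $4w$ of $j\bar w$. This can be done greedily. If the current total is at least $j\bar w$, take next a remaining set of size at most $\bar w$. Otherwise take one of size at least $\bar w$. Such a set exists by averaging.

Any $j$ consecutive sets now contain at least $j\bar w-8w$ tasks. List $W$ set by set in this order, and cut the list into segments $W_1,\dots,W_k$ with $|W_a|=|W\cap V_a|\le w$. Each segment meets at most $9w/\bar w+2=O(1)$ auxiliary sets.

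Let $\pi$ have the classes $U_a\cup W_a$. Each has exactly $S$ tasks and lies in the union of $U_a$ and $O(1)$ auxiliary sets. Two classes may meet the same auxiliary set, but (6) and (8) include the case $X=A_c$. Summing (6) and (8) over $O(1)$ pairs of groups proves the lemma. $\square$

## Appendix C. The Boundary Case $\lambda<\log^2N$

In this range the logarithmic error in Lemma 4.8 is too large. We show that the blocked mapping, with a suitable order of the colors, already has $H=O(1)$ and $T=O(T_0)$. We may assume that $N$ is large in terms of $d$, since otherwise $H$ and $T$ are bounded for every mapping.

Apply Lemma 4.5 with $y=N$. Then
$$b=O(1),\qquad K=\Theta(N^{(d+1)/2})=\Theta(k\sqrt\lambda),\qquad R=O(1+\sqrt\lambda)=O(\log N).$$
By Lemma 4.6, $T(\pi_0)=O(T_0)$ for every order of the colors.

Call two different colors *adjacent* if an edge joins their tasks. By (C1), only $O(1)$ edges join any two colors. Each color has $O(N^d/K)=O(K/N)$ tasks, so it is adjacent to $O(K/N)$ colors.

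Order the colors uniformly at random. A *window* is a set of $\lfloor R\rfloor$ consecutive positions in this order. The colors that any one class meets lie in a window.

Fix a union $J$ of two windows, and reveal the colors at its positions from left to right. Each new color is adjacent to an already revealed color with conditional probability at most
$$\frac{2R\cdot O(K/N)}{K-2R}=O\Big(\frac{\log N}N\Big).$$
The probability that this happens at $d+2$ or more positions of $J$ is $O((\log^2N/N)^{d+2})$. The same bound holds when the colors are revealed from right to left.

There are at most $K^2=O(N^{d+1})$ choices of $J$, so some order avoids all these events. In that order, every $J$ has at most $d+1$ colors adjacent to an earlier color of $J$, and at most $d+1$ adjacent to a later one. Hence $J$ contains at most $(d+1)^2$ adjacent pairs of colors.

It follows that any two classes are joined by $O(1)$ edges whose ends have different colors. As in Lemma 4.6, the remaining edges between the two classes lie in one cluster. Here a cluster is a single block of size $O(1)$. Therefore $H(\pi_0)=O(1)$. $\square$
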